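# Optimal Depth for Universal SU(d)-Symmetric Circuits and Convolutional Quantum Ansätze

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $S_n$-equivariant Convolutional Quantum Alternating ansatz ($S_n$-CQA) and 3-local SU($d$)-symmetric gates are known to generate every SU($d$)-symmetric unitary on $n$ qudits, up to relative phases. We determine the cost of this universality. Let $N$ be the dimension of the algebra of symmetric operators. We prove that $\Theta(N/n^2)$ CQA layers are necessary and sufficient when the problem evolution is two rows of $\sqrt{\mathrm{SWAP}}$ gates, and that $N^{1+o(1)}$ layers suffice for the Heisenberg chain. We also prove that 3-local symmetric circuits on a line are universal in the same sense at size $\Theta(N)$ and depth $\Theta(N/n)$. The synthesis is exact, uses no ancillas, and has constants independent of $d$. The same bounds hold in a single irrep $S^\lambda$, with $N=(\dim S^\lambda)^2$, provided that each row and column of $\lambda$ omits a fixed fraction of the boxes.

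## I. Introduction

A variational circuit that respects the symmetry of a problem searches a smaller space than a generic circuit does. To judge such an ansatz one must know which unitaries it reaches and how deep it must be to reach them.

For SU($d$) symmetry the first question is well understood. Locality constrains the relative phases between symmetry sectors [1], so the natural target is the group of symmetric unitaries with determinant one in each sector. Two-local gates generate this group for qubits, but in general not for $d\ge3$ [2, 3]. Zheng, Li, Liu, Strelchuk and Kondor [4] introduced $S_n$-CQA, proved that it generates all unitaries on each $S_n$ irrep, and deduced that 4-local gates suffice. Hulse, Liu and Marvian [5] lowered the locality to three.

These theorems do not bound the number of layers or gates. Among quantitative results, Li, Zheng and Liu [6] showed that CQA circuits form 2-designs in polynomial time. The closest synthesis result concerns U(1) symmetry, where Bai and Marvian [7] use $O(4^nn^{3/2})$ gates, a factor $n^2$ above the parameter count. Here we show that SU($d$)-symmetric universality is attained at the parameter count, up to a constant factor, both in CQA layers (Theorem 1) and in local gates (Theorem 3).

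The construction sorts standard Young tableaux coherently. Almost all the rotations it needs fall into exponentially large batches, and the tableaux of each batch supply their own work qubits. Several tools are borrowed: Knill's reduction of unitaries to state preparation [8], Barrington's commutator trick [9], conditionally clean ancillas [10], parity circuits and global Ising gates [11], three-spin encoded qubits [12], and swap networks [13]. Passing from approximate to exact reachability by a fixed point is a standard device of control theory.

Section II fixes notation and Section III states the results. Complete proofs are in the Supplemental Material (SM).

## II. Background on Representation Theory of the Symmetric Group

Let $n\ge3$ and $s_j=(j,j+1)$. Write $D_\lambda$ for the dimension of the irrep $S^\lambda$, so that $\mathbb C[S_n]\cong\bigoplus_{\lambda\vdash n}\operatorname{End}(S^\lambda)$. For a set $\Lambda$ of Young diagrams put
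$$G_\Lambda=\prod_{\lambda\in\Lambda}\mathrm{SU}(S^\lambda),\qquad N=N_\Lambda=\sum_{\lambda\in\Lambda}D_\lambda^2 .$$
By Schur–Weyl duality, the SU($d$)-symmetric operators on $n$ qudits form the image of $\mathbb C[S_n]$. Its blocks are indexed by the set $\Lambda_{n,d}$ of diagrams with at most $d$ rows. We therefore regard circuits as elements of $\mathbb C[S_n]$. A circuit *realizes* $U\in G_\Lambda$ if it equals $U$ on every $S^\lambda$ with $\lambda\in\Lambda$.

The Young–Jucys–Murphy elements $X_k=\sum_{l<k}(l,k)$ act on the Young basis by $X_k|T\rangle=c_T(k)|T\rangle$ [14]. The *content* $c_T(k)$ is the column index minus the row index of $k$ in the standard tableau $T$. The contents determine $T$, and consecutive entries have different contents. Put $C_j=X_1+\dots+X_j$.

If $j$ and $j+1$ share a row or column of $T$, then $s_j|T\rangle=\pm|T\rangle$. Otherwise we call $\{T,s_jT\}$, and the plane it spans, a *$j$-edge*. Its member $|0\rangle$ has $j$ in a higher row than $j+1$, and the other member is $|1\rangle$. Its *axial distance* $r=c(j)-c(j+1)$, computed in $|0\rangle$, satisfies $2\le r\le n-1$. On this plane, Young's orthogonal form reads
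$$s_j=-\tfrac1r\sigma_z+\sqrt{1-r^{-2}}\,\sigma_x,\qquad C_j=\tfrac r2\sigma_z+\text{const},\tag{1}$$
and every $C_l$ with $l\ne j$ is a scalar.

**Definition 1.** A diagram is *$\epsilon$-balanced* if no row or column has more than $(1-\epsilon)n$ boxes. A set $\Lambda$ is *admissible* if either

- (a) $\Lambda=\Lambda_{n,d}$ for some $d\ge2$, or
- (b) $\Lambda$ is a nonempty set of $\epsilon$-balanced diagrams.

Implied constants are absolute in case (a) and depend only on $\epsilon>0$ in case (b).

## III. Depth of $S_n$ Convolutional Quantum Alternating Ansätze

Following [4], a *mixer* is a unitary $e^{-iq(X_2,\dots,X_n)}$, where $q$ is a real polynomial of degree at most two. A CQA *layer* is a mixer times $e^{-i\gamma H_P}$, for a fixed problem Hamiltonian $H_P\in\mathbb C[S_n]$. The main theorem of [4] says that such layers generate $\mathrm U(S^\lambda)$ whenever $H_P$ is path-connected in the Young basis.

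We consider the Heisenberg chain $H_S=\sum_js_j$ and the Floquet Hamiltonian $H_F$ of one of its Trotter steps:
$$e^{-iH_F}=B=\prod_{j\text{ even}}b_j\prod_{j\text{ odd}}b_j,\qquad b_j=e^{-i\pi s_j/4}.\tag{2}$$
With $H_F$ we use only $\gamma\in\{0,\pm1\}$, so the choice of logarithm is irrelevant.

### A. Restricted Universality at Optimal Depth

A *letter* is a mixer or $B^{\pm1}$, and a *word* is a product of letters. A word is *paired* if its letters can be matched into mutually inverse pairs. Our first step is to address individual edges at polynomial cost.

**Lemma 1.** *Fix $j$, integers $a,b$, and a set $I_l\subset\mathbb Z$ for each $l\ne j,j+1$. Let $E$ consist of the $j$-edges, of all shapes, whose member $|0\rangle$ has $c(j)=a$, $c(j+1)=b$ and $c(l)\in I_l$ for all such $l$. For $g\in\mathrm{SU}(2)$, the unitary that acts as $g$ on each edge of $E$ and fixes all other Young basis vectors is a paired word of length $O(n^6)$.*

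We call this unitary a *controlled rotation*. Lemma 1 already gives synthesis with polynomial overhead. To remove the overhead, we look for qubits inside the Young basis.

A *triple* is a set $\{3a-2,3a-1,3a\}$. In a tableau it occupies a skew shape with at most six standard fillings, and these are connected by adjacent transpositions. For each skew shape with more than one filling, fix two fillings that differ by an adjacent transposition. A triple is *active* in $T$ if its filling is one of these two. Let $a_I(T)$ count the active triples in a set $I$.

**Lemma 2.** *There is $\kappa=\kappa(\epsilon)>0$ such that, for $n\ge5$, every $\epsilon$-balanced $\lambda$ and every set $I$ of triples,*
$$\sum_{T\text{ of shape }\lambda}2^{-a_I(T)}\le e^{-\kappa|I|}D_\lambda .$$

A typical tableau thus carries $\Theta(n)$ qubits. On them a mixer is an arbitrary Ising gate, which lets a layer set $\Theta(n^2)$ angles.

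**Theorem 1.** *For admissible $\Lambda$, the CQA ansatz with $H_P=H_F$ and $O(N/n^2)$ layers realizes every element of $G_\Lambda$. No choice of $H_P$ achieves this with fewer than $N/(n^2+n+2)$ layers. For arbitrary $\Lambda$, $O(n^8N)$ layers suffice with $H_P=H_F$. The circuits act as the identity on all irreps outside $\Lambda$.*

**Corollary 1.** *For $\epsilon$-balanced $\lambda$, this ansatz reaches all of $\mathrm U(S^\lambda)$ at depth $\Theta(D_\lambda^2/n^2)$. From any initial state in $S^\lambda$, it reaches all states of $S^\lambda$ at depth $\Theta(D_\lambda/n^2)$.*

Some restrictions on $\lambda$ and $H_P$ are necessary. For $\lambda=(n-1,1)$ a layer has at most $n$ effective parameters, so at least $n-2$ layers are needed although $N<n^2$. Also, no bound holds uniformly over path-connected Hamiltonians. If $H_0$ is diagonal with simple spectrum, then $e^{-i\gamma(H_0+\delta H_S)}$ is within $O(\delta)$ of a diagonal unitary for all $\gamma$.

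### B. The Heisenberg Chain

**Theorem 2.** *For admissible $\Lambda$, the CQA ansatz with $H_P=H_S$ realizes every element of $G_\Lambda$ with $Ne^{O(\sqrt{\log N})}$ layers.*

Since $N$ is at least exponential in $n$, the optimal depth for $H_S$ is $N^{1+o(1)}$.

### C. Optimal Three-Local SU($d$)-Symmetric Circuits

**Theorem 3.** *For admissible $\Lambda$, every element of $G_\Lambda$ is realized by a circuit of size $O(N)$ and depth $O(N/n)$ whose gates are SU($d$)-symmetric and act on at most three consecutive sites. Some elements require size $N/12$ and depth $N/(12n)$, even if gates may act on any three sites.*

*For qubits, nearest-neighbor exchange gates $e^{i\theta s_j}$ suffice up to a global phase. Their optimal number for $\Lambda_{n,2}$ is $\Theta(4^n/n^{3/2})$, and their optimal depth is $\Theta(4^n/n^{5/2})$.*

The proof invokes the theorem of [5] only on systems of at most eight sites.

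## Discussion

Symmetry and locality together cost only a constant factor beyond the dimension of the target group. The circuits of Theorem 1 are explicit. In Theorems 2 and 3, the angles of the final exact correction come from Brouwer's theorem.

### Open Problems

(a) Does the Heisenberg chain itself attain $O(N/n^2)$ layers? (b) Do $O(D_\lambda^2)$ three-local gates suffice for every diagram, with an absolute constant?

# Supplemental Material

## I. Controlled Rotations in the Young Basis

A *$j$-block operator* preserves each $j$-edge and the line through each remaining Young basis vector. It commutes with $C_l$ for $l\ne j$.

Let $A_j=s_j-(X_{j+1}-X_j)^{-1}$, the off-diagonal part of $s_j$. This section applies both to Eq. (2) and to its variant with $b_j=e^{-i\pi A_j/4}$, which is needed for Theorem 2. In both cases $b_j$ is a $j$-block operator commuting with $b_l$ for $|l-j|\ge2$. Hence we may define
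$$C_j'=\begin{cases}B^{-1}C_jB=b_j^{-1}C_jb_j,&j\text{ odd},\\ BC_jB^{-1}=b_jC_jb_j^{-1},&j\text{ even}.\end{cases}$$
For pairwise nonadjacent positions $j$, separating the two parities writes $\prod_je^{i\theta_jC_j'}$ as a word of length at most six.

**Lemma S1.** *Given $j$, $r$ and $g\in\mathrm{SU}(2)$, some product of five factors, alternately of the forms $e^{i\theta C_j}$ and $e^{i\theta C_j'}$, acts as $g$ up to phase on each $j$-edge of axial distance $r$.*

*Proof.* On such an edge, $C_j'=\frac r2\,u\cdot\sigma+\text{const}$, where the unit vector $u$ depends only on $j$ and $r$. By Eq. (1), $u_z=r^{-2}$, or $u_z=\cos(\frac\pi2\sqrt{1-r^{-2}})$ in the variant. In both cases $0\le u_z\le1/4$.

As the $z$-axis rotates about $u$, its $z$-component runs from $1$ to $2u_z^2-1<0$. So some rotation about $u$ conjugates $z$-rotations into rotations about a perpendicular axis. Euler's decomposition now has $1+3+1$ factors. ∎

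*Proof of Lemma 1.* We use the following principle. Let $E$ be a set of $j$-edges, and let $E_1,\dots,E_K$, with $K\ge2$, cover the other $j$-edges. Suppose that for every $k$ and $g$, some $j$-block word of length at most $L$ acts as $g$ up to phase on each edge of $E$, and as a scalar on each edge of $E_k$. Then the unitary acting as $g$ on $E$ and trivially elsewhere is a paired word of length at most $4K^2L$.

Indeed, every $g\in\mathrm{SU}(2)$ is a commutator $g_1g_2g_1^{-1}g_2^{-1}$. The commutator of words for $g_1$ and $g_2$ acts as exactly $g$ on $E$. It is the identity on every edge or line where either word is scalar. A balanced binary tree of commutators has length at most $4^{\lceil\log_2K\rceil}L$, which proves the principle.

Now assume $E\neq\emptyset$ and put $r=a-b$. First suppose the only condition besides $c(j)=a$, $c(j+1)=b$ is a single equation $c(l)=c_0$. The edges outside $E$ are covered by $O(n)$ sets of two kinds.

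1. *Edges on which $Q$ takes a given wrong value $c'$, where $Q=X_l$ or $Q=X_j+X_{j+1}$.* The mixer $e^{i\theta(Q-c')C_j}$ is the identity on these edges. On $E$ it is a $z$-rotation through any desired angle. Lemma S1 conjugates it to any desired axis.

2. *Edges of a given axial distance $r'\ne r$.* Let $r_-<r_+$ be the two distances. The mixer $e^{2\pi iC_j/r_+}$ is scalar at distance $r_+$. At distance $r_-$ it rotates the Bloch sphere through an angle $\phi\in[2\pi/n,\pi]$. The half-trace of a product of two conjugates of this rotation ranges over $[\cos\phi,1]$, so these products include all rotations through angles at most $\phi$. By Lemma S1, a word of length $O(n)$ therefore gives any rotation at $r_-$ and a scalar at $r_+$. Composing with one more word from Lemma S1 prescribes the rotations at both distances independently.

The principle gives length $O(n^3)$. Multiplying over $c_0\in I_l\cap(-n,n)$ handles the condition $c(l)\in I_l$ with length $O(n^4)$. A second application of the principle, over all $l$, gives length $O(n^6)$. ∎

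## II. A Universal Circuit from Sorting Tableaux

Fix $\lambda$ and write $D=D_\lambda$. The *comparator at $j$* sends the member $|1\rangle$ of each $j$-edge to its partner and fixes all other tableaux. It sorts the row indices of $j$ and $j+1$.

Run insertion sort: for $k=1,\dots,n-1$, apply the comparators at $j=k,k-1,\dots,1$. This sends every tableau to the row-reading tableau $R$. At each step $(k,j)$, the *current image* is the image of the set of all tableaux under the preceding steps. Let $E_{k,j}$ be the set of $j$-edges whose member $|1\rangle$ lies in the current image.

A *sweep* runs through these steps and applies $e^{i\alpha\sigma_z}e^{i\beta\sigma_y}e^{i\alpha'\sigma_z}$ to each edge of $E_{k,j}$, with independent angles on each edge. The choice
$$\alpha'=\tfrac12(\chi_1-\chi_0),\qquad \beta=\arccos\frac{|v_0|}{\|v\|},\qquad \alpha=-\tfrac12(\chi_0+\chi_1)\tag{S1}$$
sends $v=(|v_0|e^{i\chi_0},|v_1|e^{i\chi_1})$ to $(\|v\|,0)$. We assign argument $0$ to a zero amplitude, and use zero angles when $v=0$. With these angles a state stays supported on the current image. So a sweep can take any vector to a multiple of $|R\rangle$.

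Let $\Phi(\theta)\in G_\Lambda$ be the product, over $\lambda\in\Lambda$, of $D_\lambda$ factors of the form (inverse sweep)(sweep). All angles are independent, and $\theta$ ranges over the box $\mathcal P$ in which each lies in $[-4\pi,4\pi]$. Put $\rho=1/(2N)$. Let $\mathcal B$ be the closed ball of operator-norm radius $\rho$ in the Lie algebra of $G_\Lambda$.

**Lemma S2.** *We have $\Phi(\mathcal P)=G_\Lambda$. Moreover, there are $U_0\in G_\Lambda$ and a continuous map $\theta:\mathcal B\to\mathcal P$ with $\Phi(\theta(A))=U_0e^A$.*

*Proof.* It suffices to work in one irrep with $D\ge2$. Let $U\in\mathrm{SU}(S^\lambda)$ have orthogonal eigenvectors $\psi_a$ and eigenvalues $e^{i\phi_a}$. Let $V_a$ be the sweep given by Eq. (S1) for $\psi_a$. Put $P(t)=e^{it|R\rangle\langle R|}$ and $t_a=\phi_1+\dots+\phi_a$. Since $\det U=1$, we have $P(t_D)=P(t_0)=I$. Therefore
$$U=\prod_{a=1}^DV_a^{-1}P(\phi_a)V_a=\prod_{a=1}^D\big[P(t_{a-1})V_aP(-t_{a-1})\big]^{-1}\big[P(t_a)V_aP(-t_a)\big].$$
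Conjugation by $P(t)$ only shifts $\alpha$ and $\alpha'$ by $\pm t/2$ on edges containing $R$. Each bracket is thus a sweep. Reducing the $t_a$ modulo $2\pi$ proves the first claim.

Let $U_0$ be a cyclic shift of the basis, multiplied by a phase to have determinant one. Its eigenvalues are at least $4/D$ apart, and its unit eigenvectors $f_a$ have all entries of modulus $D^{-1/2}$.

For $U=U_0e^A$ we have $\|U-U_0\|\le\rho\le1/(2D^2)$. On the circle of radius $2/D$ around the $a$th eigenvalue of $U_0$, the resolvents of $U_0$ and $U$ have norms at most $D/2$ and $D$. The corresponding spectral projections therefore differ by at most $\rho D\le1/(2D)$.

So the projection for $U$ has rank one. Applied to $f_a$, it gives an eigenvector $\psi_a(A)$ that is continuous in $A$ and within $1/(2D)$ of $f_a$. Its entries never vanish and have continuous arguments in $[-3\pi/2,3\pi/2]$.

During the sweep, each amplitude is untouched, positive, or zero, and which case holds does not depend on $A$. Amplitudes on the current image are nonzero. Hence the angles (S1) are continuous. Finally, each $\phi_a(A)$ can be chosen continuously within $\pi\rho/2$ of $\phi_a(0)$. After subtracting fixed multiples of $2\pi$ we get $|t_a(A)|\le\pi+1$, so all angles lie in $[-4\pi,4\pi]$. ∎

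## III. Proof of the Optimal CQA Depth

We use Roichman's bound [15]. There are absolute constants $b>0$ and $0<q<1$ such that, for $n>4$, all $\lambda\vdash n$ and all $\sigma\in S_n$,
$$|\chi_\lambda(\sigma)|\le D_\lambda\max\{q,\lambda_1/n,\lambda_1'/n\}^{\,b\,|\operatorname{supp}\sigma|}.$$
Here $\lambda_1$ and $\lambda_1'$ are the lengths of the first row and first column.

*Proof of Lemma 2.* For balanced $\lambda$, the bound gives $|\chi_\lambda(\sigma)|\le D_\lambda\tau^{|\operatorname{supp}\sigma|}$ with $\tau=\tau(\epsilon)<1$. Choose $T$ uniformly at random.

Call a triple *rigid* if its skew shape has only one filling. In that case $|T\rangle$ spans a one-dimensional representation of the triple's symmetric group, so it is fixed by the triple's 3-cycle $z_a$. For any set $I'$ of triples, taking the trace of a projection gives
$$\Pr[\text{all triples of }I'\text{ are rigid}]\le\frac1{D_\lambda}\chi_\lambda\Big(\prod_{a\in I'}\frac{1+z_a+z_a^2}3\Big)\le\nu^{|I'|},\qquad \nu=\frac{1+2\tau^3}3<1.$$
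Given the boxes occupied by each triple, the fillings are independent and uniform. A nonrigid triple is then active with probability at least $1/3$. Thus
$$\mathbb E\,2^{-a_I(T)}\le\mathbb E\prod_{a\in I}\Big(\frac56+\frac16\mathbf 1_{a\text{ rigid}}\Big)\le\Big(\frac{5+\nu}6\Big)^{|I|}.\qquad∎$$

Group the tableaux of a balanced shape by the positions of their entries larger than $k$. Before step $(k,k)$, the current image has one element in each group. The group of $T$ has at least $2^{a_I(T)}$ elements, where $I$ is the set of triples in $\{1,\dots,k\}$. Since the current image never grows in size,
$$|E_{k,j}|\le e^{-\kappa\lfloor k/3\rfloor}D_\lambda .\tag{S2}$$
The same grouping with $k=n$ gives $D_\lambda\ge e^{\kappa\lfloor n/3\rfloor}$.

### Cells

In case (a) of Definition 1, set $\epsilon=1/20$. Let $w$ be the largest power of two not exceeding $\kappa n/36$. For now assume $n$ is large enough that $w\ge4$. Let $J$ be the set of triples contained in $(n/2,n]$, so that $|J|\ge n/6-2$.

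Suppose $\lambda$ is balanced and $k+1\le n/2$. Refilling a triple of $J$ commutes with all comparators up to step $(k,j)$, so it preserves $E_{k,j}$. Consider the edges of $E_{k,j}$ with at least $3w$ active triples in $J$. Switching the first $w-1$ of these triples between their two chosen fillings partitions those edges into *batches* of size $2^{w-1}$. By Lemma 2, the number of edges left over is at most
$$2^{3w}e^{-\kappa|J|}D_\lambda=O(e^{-\kappa n/12}D_\lambda).\tag{S3}$$

A *cell* is a batch or a single edge outside all batches. For larger $k$, for unbalanced $\lambda$, and for small $n$, every cell is a single edge.

Each cell is a set $E$ as in Lemma 1. For a batch, allow both contents at each of the two positions of a switched pair, and fix all other contents. Because consecutive contents differ and contents determine the tableau, this selects exactly the batch.

A *cell rotation* acts as $e^{i\theta_e\sigma}$ on each edge $e$ of a cell, with $\sigma=\sigma_z$ or $\sigma_y$, and as the identity elsewhere. A sweep consists of three cell rotations per cell.

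Let $F$ be the controlled rotation acting as $i\sigma_x$ on the cell. Let $G\in\mathbb C[S_n]$ be any unitary that acts on each edge $e$ of the cell as $e^{i\theta_e\sigma_z/2}$, up to phase. Then
$$GFG^{-1}F^{-1}\tag{S4}$$
is the cell rotation about $\sigma_z$. On the cell this holds because $F$ reverses $\sigma_z$. On its orthogonal complement, which $G$ preserves, $F$ is the identity. Conjugation by another controlled rotation changes the axis to $\sigma_y$.

For a single edge we take $G=e^{i\theta_eC_j/r}$.

### The register of a batch

Let $T$ be the member $|0\rangle$ of one edge of a batch. Let $s_{j_1},\dots,s_{j_{3w}}$ switch its first $3w$ active triples in $J$. The *register* is the span of
$$|t,y\rangle=|s_j^{\,t}s_{j_1}^{y_1}\cdots s_{j_{3w}}^{y_{3w}}T\rangle,\qquad t\in\{0,1\},\quad y\in\{0,1\}^{3w}.$$
The edges of the batch correspond to $y=(x,0,0^{2w})$ with $x\in\{0,1\}^{w-1}$.

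A *round* is either a product of single-qubit gates or an Ising gate $\exp(i\sum_{a<b}h_{ab}Z_aZ_b)$ on the qubits $y$.

On the register, $C_{j_a}=\pm\frac{r_a}2Z_a+\text{const}$ for a fixed $r_a\ge2$, and $C_{j_a}'$ acts only on qubit $a$. So an Ising gate is a single mixer. The positions $j_a$ are pairwise nonadjacent, so Lemma S1 can be applied to all qubits in parallel. Every round is therefore implemented on the register, up to phase, by $O(1)$ letters.

**Lemma S3.** *For $f:\{0,1\}^w\to\mathbb R$, some sequence $\Delta$ of $O(2^w/w^2)$ rounds sends $|z,0^{2w}\rangle$ to $e^{if(z)}|z,0^{2w}\rangle$. Only the Ising couplings depend on $f$, and they do so continuously.*

*Proof.* Expand $f(z)=\sum_u\hat f(u)(-1)^{u\cdot z}$. Since $2\log_2w\le w$, the cosets of a subspace of dimension $2\log_2 w$ partition $\mathbb F_2^w$ into $2^w/w^2$ sets of the form $\{u_a+v_b:1\le a,b\le w\}$.

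For each such set, write the parities $u_a\cdot z$ and $v_b\cdot z$ into the last $2w$ qubits. This takes $O(1)$ rounds, since it is a product of controlled-$Z$ gates between two layers of Hadamard gates. Apply $\exp(i\sum_{a,b}\hat f(u_a+v_b)Z_{w+a}Z_{2w+b})$, then erase the parities. ∎

A controlled rotation $W$ at position $j_w$, conditioned on $c(j)$, sends $|t,x,0,0^{2w}\rangle$ to $|t,x,t,0^{2w}\rangle$. Apply Lemma S3 with $f(x,t)=(-1)^t\theta_x/2$. Then
$$G=W^{-1}\Delta W\tag{S5}$$
has the property required in Eq. (S4).

### Counting

Call the letters outside the sequences $\Delta^{\pm1}$ *overhead letters*. They are paired. The only ones that depend on $\theta$ are the mixers $G^{\pm1}$ for single edges.

**Lemma S4.** *For admissible $\Lambda$, this circuit for $\Phi(\theta)$ has $O(N/n^2)$ rounds and $O(Ne^{-\kappa'n})$ overhead letters, for some $\kappa'=\kappa'(\epsilon)>0$.*

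*Proof.* A sweep has at most $n^2D_\lambda$ edges. Treating all of them singly costs $O(n^8D_\lambda^2)$ letters for the $2D_\lambda$ sweeps of shape $\lambda$. This settles bounded $n$.

Let $\lambda$ be balanced. By Eq. (S2), a sweep has at most
$$2^{1-w}\sum_kk\,e^{-\kappa\lfloor k/3\rfloor}D_\lambda=O(2^{-w}D_\lambda)$$
batches, and hence $O(D_\lambda/w^2)=O(D_\lambda/n^2)$ rounds. By Eqs. (S2) and (S3), it has $O(n^2e^{-\kappa n/12}D_\lambda)$ single-edge cells. Each cell costs $O(n^6)$ overhead letters. Multiplying by $2D_\lambda$ and summing gives the claim for the balanced shapes.

It remains to show that the unbalanced shapes of $\Lambda_{n,d}$ contribute an exponentially small fraction of $N$. Write $N_k$ for the dimension of the symmetric operators on $k$ qudits. Taking tensor products of such operators gives
$$N_n\ge N_kN_{n-k}\ge2^{n-k-1}N_k,$$
since $N_m$ is at least its value for $d=2$, the $m$th Catalan number.

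Deleting the long row or column of an unbalanced $\lambda$ leaves a diagram $\mu\in\Lambda_{k,d}$ with $k<n/20$, and $D_\lambda\le\binom nkD_\mu$. Each $\mu$ arises at most twice. As $\binom nk\le2^{0.29n}$,
$$\sum_{\lambda\text{ unbalanced}}D_\lambda^2\le2\sum_{k<n/20}\binom nk^2N_k=O(2^{-n/3}N).\qquad∎$$

*Proof of Theorem 1 and Corollary 1.* Every letter is a layer, so Lemmas S2 and S4 give $O(N/n^2)$ layers. Using only single-edge cells gives $O(n^8N)$ for any $\Lambda$. Cell rotations are trivial on all other irreps.

Conversely, $p$ layers give a smooth map from a space of dimension $p(n(n+1)/2+1)$ to $\prod_{\lambda\in\Lambda}\mathrm{PU}(S^\lambda)$. For admissible $\Lambda$, this group has dimension $\sum(D_\lambda^2-1)\ge N/2$. Sard's theorem gives the lower bound.

For the corollary, a constant mixer supplies the global phase. Any two states are joined by one sweep and one inverse sweep, which cost $O(D_\lambda/n^2)$ layers. Counting dimensions again gives the matching lower bound. ∎

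## IV. Exact Synthesis with the Heisenberg Chain

From now on $\Lambda$ is admissible. The estimates above give $\log N=\Omega(n)$, and $4\le N\le n!$.

**Lemma S5.** *Let $\tilde\Phi:\mathcal P\to G_\Lambda$ be continuous, with $\|\tilde\Phi-\Phi\|\le\rho/10$ everywhere. Then every $U\in G_\Lambda$ equals $\tilde\Phi(\theta')\tilde\Phi(\theta'')$ for some $\theta',\theta''\in\mathcal P$.*

*Proof.* Choose $\theta'$ with $\Phi(\theta')=UU_0^{-1}$, and put
$$Y=U_0^{-1}\tilde\Phi(\theta')^{-1}U,\qquad \Psi(A)=U_0^{-1}\tilde\Phi(\theta(A)).$$
Then $\|Y-I\|\le\rho/10$ and $\|\Psi(A)-e^A\|\le\rho/10$. The principal logarithm is 2-Lipschitz within distance $1/2$ of $I$. Hence $\|\log Y\|\le\rho/5$ and $\|\log\Psi(A)-A\|\le\rho/5$.

In each irrep, both logarithms have trace in $2\pi i\mathbb Z$ of modulus at most $2\rho D_\lambda<2\pi$, so they are traceless. Thus $A\mapsto A-\log\Psi(A)+\log Y$ maps $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point $A$, and there $\Psi(A)=Y$. Take $\theta''=\theta(A)$. ∎

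We also use Suzuki's product formulas, in the following form [16, Lemma 1 and Theorem 1]. Let $H_1,\dots,H_m$ be Hermitian of norm at most $h$, where $m,h\ge2$, and let $0<\eta\le1/2$. Then $e^{-i\sum_aH_a}$ is within $\eta$, in operator norm, of a product of at most
$$(mh)^{O(1)}e^{O(\sqrt{\log(1/\eta)})}\tag{S6}$$
factors $e^{-itH_a}$. The sequence of indices and times depends only on $m$, $h$ and $\eta$.

*Proof of Theorem 2.* Use the variant $b_j=e^{-i\pi A_j/4}$ and only single-edge cells. Then $\Phi(\theta)$ is a paired word of length $O(n^8N)$.

The mixer $M=e^{2\pi iC_j/n}$ commutes with $H_S-A_j$. Conjugation by $M$ multiplies each nonzero entry of $A_j$ by some $e^{\pm2\pi ir/n}\ne1$. Therefore
$$A_j=H_S-\frac1n\sum_{a=0}^{n-1}M^aH_SM^{-a}.$$
The exponential of each term takes at most two CQA layers. By Eq. (S6), $B$ can be approximated to accuracy $N^{-C}$, for any fixed $C$, with $e^{O(\sqrt{\log N})}$ layers.

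Substitute this approximation for $B$ and its inverse for $B^{-1}$. The resulting map $\tilde\Phi$ is continuous. It takes values in $G_\Lambda$ because the word is paired. For sufficiently large $C$ it is within $\rho/10$ of $\Phi$, and Lemma S5 applies. ∎

## V. Optimal Three-Local Circuits

Theorem 1 of [5] states that 3-qudit SU($d$)-symmetric gates on $k$ qudits generate a group containing $G_{\Lambda_{k,d}}$. Take $d=k$, so that $\mathbb C[S_k]$ acts faithfully.

The products of at most $L$ gates form a compact set. By Baire's theorem, for some $L$ this set contains an open subset of $G_{\Lambda_{k,k}}$, and finitely many translates of that subset cover the group. Adding adjacent swaps, we obtain:

**Lemma S6.** *For $3\le k\le8$, every unitary in $\mathbb C[S_k]$ with determinant one in each irrep is a product of $O(1)$ symmetric gates on at most three consecutive sites.*

*Proof of Theorem 3.* We implement the rounds of Lemma S4 exactly and approximate the overhead letters.

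*Rounds.* Fix a batch, and let $M_a$ be the span of all fillings of its $a$th register triple. Refilling these triples in $T$ and $s_jT$ gives a subspace $\mathbb C^2\otimes\bigotimes_aM_a$ that contains the register. By Eq. (1), the symmetric group of the $a$th triple acts only on $M_a$.

Exactly one of its two generators has a nonzero entry between the two chosen fillings. So $M_a$ is not a sum of one-dimensional representations, and it contains a copy $L_a$ of $S^{(2,1)}$. Choose $V_a\in\mathrm{SU}(M_a)$ taking the span of the chosen fillings to $L_a$.

The fillings form a connected graph on at most six vertices. Givens elimination along a spanning tree writes $V_a$ as $O(1)$ rotations in SU(2) on its edges. Each is implemented by Lemma 1, conditioning on the third content of the triple. Hence $V=\bigotimes_aV_a$ is implemented by a paired word of length $O(n^7)$, which we count as overhead.

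For $g\in\mathrm{SU}(L_a\otimes L_b)$, let $\hat g\in\mathbb C[S_3\times S_3]$ act as $g$ on this irrep and as the identity on all inequivalent ones. It depends continuously on $g$, and it has determinant one in every representation of $S_6$. By Lemma S6 it costs $O(1)$ gates when the two triples are adjacent. Single-qubit gates, normalized to determinant one, are handled in the same way.

Identify qubit $a$ with $L_a$ through $V_a$. Replace each one- or two-qubit factor $g$ of $\Delta$ by $\hat g$, and call the product $\hat\Delta$. On the register, $V^{-1}\hat\Delta V$ agrees with $\Delta$ up to phase. We may therefore substitute it in Eq. (S5) without changing the commutator (S4).

To run $\hat\Delta$ on a line, first make the $3w$ triples contiguous using $O(n^2)$ swaps, and undo this at the end. An odd–even swap network on the triples makes every pair adjacent within depth $O(n)$ [13]. Running it twice restores the order. Each round thus has depth $O(n)$, and all rounds together have depth $O(N/n)$.

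*Overhead.* The letters $B^{\pm1}$ are already local circuits. Contents are integers, so the coefficients of each fixed mixer may be reduced modulo $2\pi$. The variable mixers have bounded coefficients on $\mathcal P$. Each overhead mixer is then $e^{-iq}$ with
$$q=\sum_\sigma\beta_\sigma(\sigma+\sigma^{-1}),\qquad|\operatorname{supp}\sigma|\le4,\quad\beta_\sigma\in\mathbb R,\quad|\beta_\sigma|\le n^{O(1)}.$$
Let $\bar q$ be the average of $q$ under conjugation by $S_n$. It is central. In each inverse pair of mixers we may replace $e^{\mp iq}$ by $e^{\mp i(q-\bar q)}$ without changing the circuit.

Now $q-\bar q$ is a sum of $n^{O(1)}$ real multiples of terms $\sigma+\sigma^{-1}-\sigma'-\sigma'^{-1}$, where $\sigma'$ has the cycle type of $\sigma$. Each term is supported on at most eight sites and is traceless in every irrep of their symmetric group. By Lemma S6, its exponential costs $O(n)$ gates, including the swaps that gather those sites.

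Use Eq. (S6) to approximate one mixer of each pair to accuracy $N^{-C}$, with the same product formula for all $\theta\in\mathcal P$. Use the inverse circuit for its partner. Since $\log N\le n\log n$, each approximation costs $e^{O(\sqrt{n\log n})}$ gates. By Lemma S4, the total overhead, including the words $V^{\pm1}$ and the swaps that gather triples, is
$$O(Ne^{-\kappa'n})\,e^{O(\sqrt{n\log n})}=O(N/n).$$

*Exactness.* The resulting map $\tilde\Phi$ is continuous in $\theta$. Indeed, it is a product of continuously varying elements of $\mathbb C[S_n]$, each of which Lemma S6 implements exactly. It takes values in $G_\Lambda$ because its factors occur in inverse pairs. For sufficiently large $C$, Lemma S5 applies. The final circuit has depth $O(N/n)$ and hence size $O(N)$.

*Lower bounds.* A symmetric gate on three sites has at most six parameters. There are finitely many placements of $L$ gates, so Sard's theorem gives $6L\ge N/2$. A layer contains at most $n$ gates, which gives the depth bound.

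*Qubits.* Every SU(2)-symmetric three-qubit unitary is a product of symmetric two-qubit gates [5, Sec. IV A]. The Baire argument above bounds the number of factors by a constant. After inserting adjacent swaps, each factor is an exchange gate $e^{i\theta s_j}$ up to a global phase. Finally, $N_{\Lambda_{n,2}}=\frac1{n+1}\binom{2n}n=\Theta(4^n/n^{3/2})$. ∎
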